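# A Nyquist threshold for the estimation of LTI state space models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the estimation of the matrix of a $d$-dimensional linear time-invariant (LTI) state space model from one noisy trajectory of length $N\sim\alpha d$. We determine the exact fraction of the state space on which the matrix can be recovered with vanishing error. Least squares attains this fraction. Unless the matrix is nearly scalar on a large subspace, no estimator exceeds it, even if the eigenvalues and the noise covariance are known. The result covers all contractions, diagonalizable or not, and well-conditioned diagonalizable matrices with stable, limit stable and unstable parts, provided the unstable eigenvalues are not exponentially clustered. For an orthogonal matrix with eigenvalue density $f$ on the unit circle, the fraction is $\int\min(f,\alpha)$. The mean square risk therefore has a sharp transition at $N=d\,|f|_{L_\infty}$, which the Fisher information does not detect.

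The proofs rest on a balance identity between the modes of the system and the Fourier frequencies of the sample, an integration by parts in the space of trajectories, and a van Trees inequality on the orthogonal group.

## 1. Introduction

### 1.1. Statement of the problem

We observe $x_1,\dots,x_N\in\mathbb R^d$, generated by

$$x_{i+1}=Ax_i+B\varepsilon_i,\qquad x_0=0. \tag{1.1}$$

Here $A$ and $B$ are real $d\times d$ matrices, $B$ is invertible, and the $\varepsilon_i$ are independent $\mathcal N(0,I_d)$ vectors. Write $X_n=[x_1,\dots,x_n]$. The least squares estimator is

$$\hat A_{\rm LS}=[x_2,\dots,x_N]\,X_{N-1}^{+},$$

where $+$ denotes the pseudo-inverse. As in Djehiche and Mazhar [1], the mean square risk and the minimax risk over a class $\mathcal C$ are

$$\mathcal E_2(\hat A,A)=\mathbb E_A|\hat A-A|_{S_2}^2,\qquad \mathcal E_2(\mathcal C)=\inf_{\hat A}\sup_{A\in\mathcal C}\mathcal E_2(\hat A,A).$$

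We study sequences of systems with bounded operator norms in the regime

$$d\to\infty,\qquad N/d\to\alpha\in(0,\infty).$$

The estimator $\hat A=0$ has risk $O(d)$, so consistency means a risk $o(d)$.

To measure the difficulty of a single system, we use the class

$$\mathcal O(A,B)=\{QAQ^{-1}:\ QBB^*Q^*=BB^*\},$$

with $B$ held fixed. An estimator designed for this class knows the noise covariance, and knows $A$ up to a change of coordinates that preserves it. We call a fraction $\beta\in(0,1]$ *identifiable* if there are an estimator $\hat A$ and a data-dependent orthogonal projector $\hat P$ of rank at least $\beta d$ such that

$$\sup_{A'\in\mathcal O(A,B)}\mathbb E_{A'}|(\hat A-A')\hat P|_{S_2}^2=o(d).$$

The problem is to find the supremum of the identifiable fractions, and the values of $\alpha$ for which it equals one.

### 1.2. Discussion of the related literature

- Djehiche and Mazhar [1] ask how the risk depends on the dimension, the spectrum and the noise covariance. For matrices with least singular value at least $s$, they propose $2d^2/(N(N-1))$ as the sharp lower bound when $s=1$, and $d^2/s^{2N}$ when $s>1$. Their van Trees bound at $s=1$ has order $\log^2(d)/N^2$. They point out that both of their methods lose the dimension factor when there is a limit stable part.

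- For orthogonal $A$, Simchowitz et al. [14] bound the operator norm error of least squares by $O(d\log(d)/N)$ and prove a minimax lower bound of order $\sqrt d/N$. Neither bound decides whether consistency is possible when $N=O(d)$.

- Instance-specific bounds are known for strictly stable systems [4]. Zhou and Tu [18] recently obtained the optimal order of the mean square risk for such systems, and for arbitrary systems observed along at least $Cd$ trajectories. Naeem and Pajic [9] study the singular values of $X_n$ in high dimension, in particular for stable symmetric $A$.

- Regular unstable systems are estimated at an exponential rate in $N$, with constants depending on the system [12, 13]. Repeated unstable roots can make least squares inconsistent [11]. These results do not locate the sample size at which the decay begins when $d$ is large.

- Our two conditions have classical relatives. Density thresholds for sums of exponentials are due to Landau [7] and, for finitely many separated frequencies, Moitra [8]. Constrained problems of potential theory describe Krylov methods [6], and logarithmic capacity bounds controllability Gramians [10]. In (1.1), however, the eigenvectors are unknown, and every limit stable mode has a random walk as its amplitude. A trajectory is not a sum of exponentials, and no separation on the unit circle will be needed.

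### 1.3. Main contribution

For $A=sO$ with $O$ orthogonal and $B=I_d$, the Fisher information is $\psi I_{d^2}$, where $\psi=\sum_{i=1}^{N-1}(N-i)s^{2(i-1)}$. If $s\ge1$, the Cramér–Rao value $d^2/\psi$ is bounded in our regime and does not depend on $O$. This raises three questions.

- Can $O(d)$ noisy observations suffice for consistency?
- If so, what is the exact number, and what can be recovered from fewer?
- Which properties of $A$ and $B$ determine the answer?

We associate with $A$ a measure $\mu$ on $\{|z|\ge1\}$ that describes its non-decaying modes. Theorems 2.1 and 4.1 show that the supremum of the identifiable fractions is

$$\kappa(\mu,\alpha)=\sup\Big\{|\nu|:\ 0\le\nu\le\mu,\ \ \operatorname{Bal}(\nu)\le\alpha m,\ \ G_\nu(z)\le\alpha\log|z|\ \text{ for all }|z|>1\Big\}. \tag{1.2}$$

Here $m$ is the uniform probability on the unit circle, $\operatorname{Bal}(\nu)$ is the balayage of $\nu$ onto the circle, and $G_\nu$ is its Green potential. The noise covariance does not enter.

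The balayage constraint is a Nyquist condition: each of the $N$ Fourier frequencies of the sample can carry one mode. The Green constraint says that unstable modes must have grown enough to be told apart.

Corollary 4.1 deduces an explicit threshold $\alpha_c$. The minimax risk is of order $d$ below it and is $o(d)$ from it onward. To our knowledge, neither this threshold nor consistency for limit stable systems at $N=O(d)$ was previously known. Below the threshold, the risk of an orthogonal system exceeds the Cramér–Rao value by a factor of order $d$. The results are asymptotic in $d$, and we do not give a rate for the $o(d)$ term.

Section 2 states the assumptions and treats least squares. Section 3 evaluates (1.2) in examples. Section 4 proves the lower bound for all estimators. The estimates on the trajectory are proved in Appendix A, the measure $\mu$ is constructed in Appendix B, and Appendix C contains four auxiliary lemmas.

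### Frequently used notation

- $W^*$ is the conjugate transpose. $|W|_{S_2}$ and $|W|_{S_\infty}$ are the Frobenius and operator norms, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.
- Singular values are in decreasing order. For $W$ with $k$ rows, $s_1(W)\ge\dots\ge s_k(W)=s_{\min}(W)$ are the square roots of the eigenvalues of $WW^*$.
- $J=J_n$ is the shift with $X_nJ=[0,x_1,\dots,x_{n-1}]$, and $Z=Z_n$ is the cyclic shift with $X_nZ=[x_n,x_1,\dots,x_{n-1}]$.
- $\mathbb T$ is the unit circle, $|\nu|$ is the mass of a measure $\nu$, and convergence of measures is weak convergence.
- For $|z|,|w|>1$, set $g(z,w)=\log\big(|z\bar w-1|/|z-w|\big)\in(0,\infty]$. For a measure $\nu$ on $\{|z|\ge1\}$,
$$G_\nu(z)=\int_{|w|>1}g(z,w)\,d\nu(w),\qquad \operatorname{Bal}(\nu)=\nu|_{\mathbb T}+\Big(\int_{|w|>1}\frac{|w|^2-1}{|w-\zeta|^2}\,d\nu(w)\Big)m(d\zeta).$$
By Poisson's formula, $\operatorname{Bal}(\nu)$ is the unique measure on $\mathbb T$ that has the same integrals as $\nu$ against $z^{-k}$ for all $k\ge0$.
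- The positive constants $c,C$ do not depend on $d$ and may vary between occurrences.

## 2. General formula for the identifiable fraction

**Assumption 1.** There is a real decomposition
$$A=S\operatorname{diag}(A_0,A_1)S^{-1},$$
where $|A_0|_{S_\infty}\le1$, and $A_1$ is normal with all its eigenvalues in $\{|z|>1\}$. Either block may be absent. The matrices $A_1$, $S^{\pm1}$ and $B^{\pm1}$ have operator norm at most a constant $M$. As $d\to\infty$, the eigenvalue counting measure of $A_1$, divided by $d$, converges to a measure $\mu_1$, and $d^{-1}\operatorname{tr}(A_0^{l+k}A_0^{*l})$ converges for all $k,l\ge0$.

The convergence requirements always hold along a subsequence. The decomposition exists for every contraction. It also exists for every bounded matrix whose eigenvector matrix $V$ has bounded condition number, since conjugation by $(\operatorname{Re}VV^*)^{1/2}$ makes such a matrix real and normal.

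The eigenvalues of a non-normal contraction do not describe which part of the state persists. The following proposition, proved in Appendix B, provides the right substitute.

**Proposition 2.1.** *Under Assumption 1, there is a positive measure $\mu_0$ on $\mathbb T$ such that*
$$\int\zeta^k\,d\mu_0(\zeta)=\lim_{l\to\infty}\lim_{d\to\infty}\frac1d\operatorname{tr}(A_0^{l+k}A_0^{*l}),\qquad k\ge0.$$

We set $\mu=\mu_0+\mu_1$ and define $\kappa=\kappa(\mu,\alpha)$ by (1.2). If $A_0$ is normal, $\mu$ is the restriction of the limiting eigenvalue distribution of $A$ to $\{|z|\ge1\}$. We call $\nu$ *admissible* if it satisfies the constraints in (1.2). Since $|\mu|\le1$ and balayage preserves mass, $\kappa\le\min(1,\alpha)$.

For the positive results, the strictly unstable eigenvalues must not be exponentially clustered.

**Assumption 2.** After discarding $o(d)$ eigenvalues $\lambda_j$ of $A_1$ if necessary, for every $R>1$,
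$$\lim_{\rho\downarrow0}\limsup_{d\to\infty}\frac1{d^2}\sum_{\substack{j\ne k\\|\lambda_j|,|\lambda_k|>R}}\log^+\frac{\rho}{|\lambda_j-\lambda_k|}=0.$$

This assumption is void for contractions. Let $\hat P_k$ be the projector onto the $k$ leading left singular vectors of $X_{N-1}$.

**Theorem 2.1.** *Let Assumptions 1 and 2 hold.*

*(a) For every $0<\beta<\kappa$,*
$$\mathbb E\,\big|(\hat A_{\rm LS}-A)\hat P_{\lceil\beta d\rceil}\big|_{S_\infty}^2\longrightarrow0.$$

*(b) If $\kappa=1$ and $\alpha>1$, then $\mathcal E_2(\hat A_{\rm LS},A)=o(d)$.*

The noise matrix has operator norm of order $\sqrt d$. The next two propositions say that $\kappa d+o(d)$ singular values of the trajectory rise above this level. In both, $n/d\to\alpha$. Their proofs are in Appendix A.

**Proposition 2.2.** *Under Assumption 1, if $\kappa<\beta\le1$, then $s_{\lceil\beta d\rceil}(X_n)/\sqrt d$ is bounded in probability.*

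**Proposition 2.3.** *Under Assumptions 1 and 2, if $0<\beta<\kappa$, then $s_{\lceil\beta d\rceil}(X_n)/\sqrt d\to\infty$ in probability.*

*Proof of Theorem 2.1.* Put $X=X_{N-1}$, $E=[\varepsilon_1,\dots,\varepsilon_{N-1}]$ and $k=\lceil\beta d\rceil$. Since $X$ has a density and $\beta<\alpha$, we have $s_k(X)>0$ almost surely for large $d$. From $\hat A_{\rm LS}=AXX^++BEX^+$ we get
$$|(\hat A_{\rm LS}-A)\hat P_k|_{S_\infty}\le M\,\frac{|E|_{S_\infty}}{\sqrt d}\,\frac{\sqrt d}{s_k(X)}.$$
The first ratio has bounded moments of every order [17]. So does the second, for large $d$, by Lemma C.3. The second also tends to zero in probability by Proposition 2.3. Uniform integrability gives (a).

If $\alpha>1$, then $XX^+=I_d$, and
$$|\hat A_{\rm LS}-A|_{S_2}^2\le d\,|(\hat A_{\rm LS}-A)\hat P_k|_{S_\infty}^2+(d-k)M^2\frac{|E|_{S_\infty}^2}{s_d(X)^2}.$$
By (a) and Lemma C.3, the expectation is at most $o(d)+C(1-\beta)d$, with $C$ independent of $\beta$. Letting $\beta\uparrow1$ proves (b). ∎

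## 3. Specific thresholds for limit stable and unstable matrices

If $|\mu|=1$ and $\operatorname{Bal}(\mu)$ is absolutely continuous, set

$$\alpha_c=\max\Big\{\Big|\frac{d\operatorname{Bal}(\mu)}{dm}\Big|_{L_\infty},\ \sup_{|z|>1}\frac{G_\mu(z)}{\log|z|}\Big\}. \tag{3.1}$$

Otherwise set $\alpha_c=\infty$.

**Proposition 3.1.** *We have $\kappa(\mu,\alpha)=1$ if and only if $\alpha\ge\alpha_c$.*

*Proof.* If $\alpha\ge\alpha_c$, then $\mu$ is admissible and has mass one. Conversely, admissible measures whose masses tend to one converge to $\mu$ in total variation. The balayage constraint passes to the limit. So does the Green constraint, by lower semicontinuity. ∎

### Case 1: The measure $\mu$ is carried by the unit circle

This case includes all contractions.

**Proposition 3.2.** *If $\mu$ is carried by $\mathbb T$ and its absolutely continuous part is $f\,dm$, then*
$$\kappa(\mu,\alpha)=\int_{\mathbb T}\min(f,\alpha)\,dm.$$
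*If also $\int f\,dm=1$, then $\alpha_c=|f|_{L_\infty}$.*

*Proof.* The constraints reduce to $\nu\le\mu$ and $\nu\le\alpha m$. The largest such measure is $\min(f,\alpha)\,dm$. ∎

For example, let $A$ be orthogonal with eigenvalues equidistributed on an arc of length $\vartheta$. Then $\kappa=\min(1,\alpha\vartheta/2\pi)$, and the critical sample size is $2\pi d/\vartheta$.

For a non-diagonalizable example, take $A=(J_d+bI)(I+bJ_d)^{-1}$ with $0\le b<1$. This contraction is similar to a single Jordan block with eigenvalue $b$. It differs by a matrix of rank one from the orthogonal matrix $(Z_d+bI)(I+bZ_d)^{-1}$, so the two have the same $\mu_0$. Hence
$$f(\zeta)=\frac{1-b^2}{|\zeta-b|^2},\qquad \alpha_c=\frac{1+b}{1-b}.$$
The matrix $bI_d$ has the same eigenvalues, but has $\kappa=0$ for every $\alpha$.

### Case 2: The measure $\mu$ has no limit stable part

As $r\downarrow1$, we have $g(r\zeta,w)/\log r\to(|w|^2-1)/|w-\zeta|^2$. By Fatou's lemma, the Green constraint then implies the balayage constraint.

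Let $A=sO$ with $s>1$, and place the arguments of the eigenvalues at the quantiles of the density $1+b\cos\varphi$, where $0\le b\le1$. Assumption 2 holds. Expanding the logarithms in $g$ gives
$$G_\mu(re^{i\varphi})=\log(r\wedge s)+\frac b2\,\frac{(r\wedge s)-(r\wedge s)^{-1}}{r\vee s}\cos\varphi .$$
The ratio in (3.1) is largest at $z=s$, so
$$\alpha_c=1+b\,\frac{1-s^{-2}}{2\log s}.$$
As $s\downarrow1$, this tends to the Nyquist value $1+b$.

If the arguments instead fill an arc of length $\vartheta$, then $\alpha_c\ge\log\big((s^2-1)/(s\vartheta)\big)/\log s$. Thus the threshold is unbounded on $s\,O(d)$, although the Fisher information is constant there and exponentially large.

### Case 3: Both parts are present

Let $\mu=(1-p)f\,dm+p\,m_s$, where $f$ is a probability density on $\mathbb T$ and $m_s$ is uniform on $\{|z|=s\}$. Then
$$\alpha_c=(1-p)|f|_{L_\infty}+p.$$
Observed separately, the two parts would need $(1-p)|f|_{L_\infty}d$ and $pd$ observations. Observed together they need the sum, because the unstable modes occupy frequencies that the limit stable modes require.

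## 4. Minimax lower bounds: A van Trees inequality on the orthogonal group

If $A$ is scalar, then $\mathcal O(A,B)$ is a single point and there is nothing to estimate. To exclude this degeneracy, put
$$r_k(A)=\min\{|(A-tI)P|_{S_2}^2:\ t\in\mathbb R,\ P\text{ an orthogonal projector of rank }k\}.$$

**Assumption 3.** For every $\epsilon\in(0,1)$, $\liminf_d r_{\lceil\epsilon d\rceil}(A)/d>0$.

By Lemma C.4, this holds whenever the eigenvalue distribution of $A$ has a limit without real atoms. It is unaffected by bounded perturbations of bounded rank, so it also holds for the Jordan block of Section 3.

**Theorem 4.1.** *Let Assumptions 1 and 3 hold, and let $\kappa<\beta\le1$. Then*
$$\liminf_{d\to\infty}\ \frac1d\,\inf_{\hat A,\hat P}\ \sup_{A'\in\mathcal O(A,B)}\mathbb E_{A'}|(\hat A-A')\hat P|_{S_2}^2>0,$$
*where the infimum runs over all estimators $\hat A$ and all data-dependent orthogonal projectors $\hat P$ of rank at least $\beta d$.*

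We use the integration by parts behind the van Trees inequality [2]; see [5] for a version on manifolds. Our directions of differentiation are chosen after seeing the data. They rotate only a subspace on which the trajectory is small, so the large expected information never appears. The resulting inequality holds for all $A$, $d$ and $N$.

**Proposition 4.1.** *Let $B=I_d$, $a=|A|_{S_\infty}>0$, $3\le k\le d$ and $\sigma>0$. Let $U$ be uniform on $O(d)$, and generate the data with the matrix $A_U=UAU^*$. Let $P$ be a data-dependent orthogonal projector, of rank $k$ or $0$, with $|PX_N|_{S_\infty}\le\sigma$. Then every estimator satisfies*
$$\Big(\mathbb E|(\hat A-A_U)P|_{S_2}^2\Big)^{1/2}\ge\frac{(k-1)\,r_k(A)\,\mathbb P(P\ne0)}{4a\sqrt k\,\big(k+(1+a)\sigma(\sqrt N+\sqrt d+1)\big)}.$$

*Proof.* Fix data $X=X_N$ with $P\ne0$. Set $E=X-A_UXJ$ and $\Xi=(\hat A-A_U)P$. The likelihood is $p_U=(2\pi)^{-Nd/2}\exp(-|E|_{S_2}^2/2)$.

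Choose an orthonormal basis $u_1,\dots,u_k$ of the range of $P$. Let $\Omega$ run over the matrices $u_iu_j^*-u_ju_i^*$ with $i<j$. The matrices $\Omega/\sqrt2$ are orthonormal, and for every real $W$,
$$\sum_\Omega\Omega^2=-(k-1)P,\qquad \sum_\Omega\Omega W\Omega=PW^*P-\operatorname{tr}(PW)P. \tag{4.1}$$

Let $\partial_\Omega$ be the derivative along $U\mapsto e^{t\Omega}U$. Then $\partial_\Omega A_U=[\Omega,A_U]:=\Omega A_U-A_U\Omega$. By invariance of Haar measure, $\partial_\Omega\big(\langle\Xi,[\Omega,A_U]\rangle p_U\big)$ has integral zero. Hence
$$\int\sum_\Omega|[\Omega,A_U]P|_{S_2}^2\,p_U\,dU=\int\sum_\Omega\Big(\langle\Xi,[\Omega,[\Omega,A_U]]\rangle+\langle\Xi,[\Omega,A_U]\rangle\,\partial_\Omega\log p_U\Big)p_U\,dU. \tag{4.2}$$

For the left side, put $t=\operatorname{tr}(PA_U)/k$, $W_1=P(A_U-tI)P$ and $W_2=(I-P)A_UP$. Since $W_1$ has trace zero, (4.1) gives
$$\sum_\Omega|[\Omega,A_U]P|_{S_2}^2=2(k-1)|W_1|_{S_2}^2+2\operatorname{tr}(W_1^2)+(k-1)|W_2|_{S_2}^2\ge(k-1)r_k(A).$$
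The last step uses $\operatorname{tr}(W_1^2)\ge-|W_1|_{S_2}^2$ and $k\ge3$.

By (4.1) again, $\sum_\Omega[\Omega,[\Omega,A_U]]$ has operator norm at most $4ka$. Since $\Xi$ has rank at most $k$, the first sum on the right of (4.2) is at most $4ak^{3/2}|\Xi|_{S_2}$.

For the second sum, use $A_UXJ=X-E$ and $\langle E,\Omega E\rangle=0$ to write
$$\partial_\Omega\log p_U=\langle E,[\Omega,A_U]XJ\rangle=\big\langle P(E-A_U^*EJ^*)(PX)^*,\Omega\big\rangle.$$
The matrix paired with $\Omega$ has Frobenius norm at most $\sqrt k(1+a)\sigma|E|_{S_\infty}$. Also $\langle\Xi,[\Omega,A_U]\rangle=\langle\Xi A_U^*-A_U^*\Xi,\Omega\rangle$. By Cauchy–Schwarz, the second sum is at most $4a\sqrt k(1+a)\sigma|E|_{S_\infty}|\Xi|_{S_2}$.

Insert these three bounds in (4.2) and integrate over the data. This gives
$$(k-1)r_k(A)\,\mathbb P(P\neq0)\le4a\sqrt k\ \mathbb E\Big[|\Xi|_{S_2}\big(k+(1+a)\sigma|E|_{S_\infty}\big)\Big].$$
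Under the joint law, $E$ is a standard Gaussian $d\times N$ matrix, so $\mathbb E|E|_{S_\infty}^2\le(\sqrt N+\sqrt d+1)^2$. A last application of Cauchy–Schwarz completes the proof. ∎

*Proof of Theorem 4.1.* Replace $x_i$ by $B^{-1}x_i$ and $A$ by $B^{-1}AB$. Transform $\hat A$ and the range of $\hat P$ accordingly. This preserves Assumption 1 and $\mu$, and changes the loss and $r_k$ by bounded factors. We may therefore assume $B=I_d$, and bound the supremum from below by the average over $A'=UAU^*$.

Fix $\beta'\in(\kappa,\beta)$. The law of the singular values of $X_N$ does not depend on $U$. By Proposition 2.2, there is a constant $L$ such that $s_{\lceil\beta'd\rceil}(X_N)\le L\sqrt d$ with probability at least $1/2$.

On this event, intersect the range of $\hat P$ with the orthogonal complement of the $\lceil\beta'd\rceil-1$ leading left singular vectors. The intersection has dimension at least $k=\lceil(\beta-\beta')d\rceil$. Let $P$ project onto a measurably chosen $k$-dimensional subspace of it, and put $P=0$ off the event.

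Then $|(\hat A-A_U)\hat P|_{S_2}\ge|(\hat A-A_U)P|_{S_2}$. Apply Proposition 4.1 with $\sigma=L\sqrt d$. Its numerator is at least $cd^2$, and its denominator is at most $Cd^{3/2}$. ∎

Every sequence of matrices in $\mathcal O(A,B)$ inherits Assumptions 1 and 2 with the same $\mu$. Hence Theorem 2.1 holds uniformly over this class. Together with Theorem 4.1, this shows that $\kappa$ is the supremum of the identifiable fractions.

**Corollary 4.1.** *Let Assumptions 1, 2 and 3 hold.*

*(a) If $\alpha<\alpha_c$, then $cd\le\mathcal E_2(\mathcal O(A,B))\le Cd$ for all large $d$.*

*(b) If $\alpha\ge\alpha_c$, then $\mathcal E_2(\mathcal O(A,B))=o(d)$.*

*(c) For $\alpha>1$, we have $\mathcal E_2(\hat A_{\rm LS},A)=o(d)$ if and only if $\alpha\ge\alpha_c$.*

*Proof.* For (a), use Proposition 3.1 and Theorem 4.1 with $\hat P=I_d$. The estimator $0$ gives the upper bound.

For (b), the estimator $\hat A_{\rm LS}\hat P_{\lceil\beta d\rceil}$ has maximal risk at most $o(d)+C(1-\beta)d$ for every $\beta<1$.

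For (c), sufficiency is Theorem 2.1(b). When $N>d$, least squares is equivariant under $x_i\mapsto Qx_i$. Its risk therefore varies by a bounded factor over $\mathcal O(A,B)$, and (a) gives necessity. ∎

## Appendix A: Proof of the main probabilistic estimates

Replacing $x_i$ by $S^{-1}x_i$ changes singular values by bounded factors, so we assume $A=\operatorname{diag}(A_0,A_1)$. Write $X=X_n$ and $D=X-AXJ$. The columns $D_1,\dots,D_n$ are independent $\mathcal N(0,\Sigma)$ vectors, with $cI\le\Sigma\le CI$. Introduce the contraction $T=\operatorname{diag}(A_0^*,A_1^{-1})$ and the quantity
$$\Delta(X)=\frac1d\big(|X-AXJ|_{S_2}+|XJ-TX|_{S_2}\big).$$

**Lemma A.1.** $\mathbb E\Delta(X)^2\le C$.

*Proof.* We have $\mathbb E|D|_{S_2}^2\le Cd^2$ and $XJ-TX=(I-TA)XJ-TD$. The second block of $I-TA$ vanishes. If $y_i$ is the first block of $x_i$, then
$$\mathbb E|(I-A_0^*A_0)y_i|^2\le\mathbb E\big(|y_i|^2-|A_0y_i|^2\big)\le\mathbb E|y_i|^2-\mathbb E|y_{i+1}|^2+Cd.$$
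Summing over $0\le i<n$ gives at most $Cnd$. ∎

Let $P_0$, $O$, $\Pi_l$ and $\eta_l$ be as in Lemma B.1. Choose orthonormal eigenbases $(e_j)_{j\in\mathcal I_0}$ for $O$ on the range of $P_0$, and $(e_j)_{j\in\mathcal I_1}$ for $A_1$, both closed under complex conjugation. Regard them as vectors of $\mathbb C^d$, and call their eigenvalues $\lambda_j$. With $\mathcal I=\mathcal I_0\cup\mathcal I_1$,
$$\frac1d\sum_{j\in\mathcal I}\delta_{\lambda_j}\longrightarrow\mu.$$
Let $(u_\zeta)_{\zeta^n=1}$ be an orthonormal basis of $\mathbb C^n$ with $Zu_\zeta=\zeta^{-1}u_\zeta$.

For $\mathcal J\subset\mathcal I_1$, let $X_{\mathcal J}$ be the matrix with rows $e_j^*X$, $j\in\mathcal J$. Let $P_{\mathcal J}$ project onto the sum of the whole first block and the span of $(e_j)_{j\in\mathcal J}$. For $K>0$, put $\tau=Kd$, $Y=P_{\mathcal J}X$, and
$$H=\tau(YY^*+\tau I)^{-1},\qquad W=\tau(Y^*Y+\tau I)^{-1},\qquad F=(YY^*+\tau I)^{-1}Y.$$
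The matrices $H$ and $W$ lie between $0$ and $I$ and increase with $K$. Moreover,
$$I-H=YF^*,\qquad I-W=F^*Y,\qquad |F|_{S_\infty}\le\frac1{2\sqrt{Kd}},\qquad|F|_{S_2}\le\frac1{2\sqrt K}. \tag{A.1}$$
The modes and the frequencies that carry the large singular values of $Y$ are recorded by
$$\nu_K=\frac1d\sum_{j\in\mathcal I}e_j^*(I-H)e_j\,\delta_{\lambda_j},\qquad \pi_K=\frac1d\sum_{\zeta^n=1}u_\zeta^*(I-W)u_\zeta\,\delta_\zeta.$$
In particular,
$$|\pi_K|=\frac1d\sum_i\frac{s_i(Y)^2}{s_i(Y)^2+Kd}. \tag{A.2}$$

**Lemma A.2 (balance identity).** *For fixed integers $k\ge0$ and $l\ge1$, and any $d\times n$ matrix $X$,*
$$\Big|\int z^{-k}d\pi_K-\int z^{-k}d\nu_K\Big|\le\frac{(k+2l)\Delta(X)}{\sqrt K}+\eta_l+o(1).$$
*The term $o(1)$ is uniform in $X$, $\mathcal J$ and $K$.*

*Proof.* Telescoping gives $|XJ^k-T^kX|_{S_2}\le kd\Delta(X)$. For the first block $X^0$ of $X$, it also gives $|X^0-A_0^lX^0J^l|_{S_2}\le ld\Delta(X)$. Hence $|X^0-\Pi_lX^0|_{S_2}\le2ld\Delta(X)$.

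The matrix $T'=\operatorname{diag}(A_0^{*k}\Pi_l,A_1^{-k})$ commutes with $P_{\mathcal J}$, so
$$|YJ^k-T'Y|_{S_2}\le(k+2l)d\Delta(X).$$
By (A.1),
$$\big|\operatorname{tr}(J^k(I-W))-\operatorname{tr}(T'(I-H))\big|=\big|\operatorname{tr}((YJ^k-T'Y)F^*)\big|\le\frac{(k+2l)d\Delta(X)}{\sqrt K}.$$
Replacing $J^k$ by $Z^k$ changes the first trace by at most $k$. By Lemma B.1, replacing $A_0^{*k}\Pi_l$ by $O^{*k}$ changes the second by at most $(\eta_l+o(1))d$. The new traces are $d$ times the two integrals. ∎

We also use the classical splitting of an unstable process into an exponential and a remainder driven by future noise, as in [11]. Suppose $|\lambda_j|\ge R>1$ for $j\in\mathcal J$. Set
$$V_{\mathcal J}=(\lambda_j^{i})_{j\in\mathcal J,\,0\le i<n},\qquad \xi_j=\sum_{l=1}^n\lambda_j^{1-l}e_j^*D_l.$$
Solving the recursion gives $e_j^*x_i=\xi_j\lambda_j^{i-1}-\sum_{l=i+1}^n\lambda_j^{i-l}e_j^*D_l$. Therefore
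$$X_{\mathcal J}=\operatorname{diag}(\xi)V_{\mathcal J}-X',\qquad |X'|_{S_2}+\max_j|\xi_j|\le C_R|D|_{S_2}. \tag{A.3}$$

### Proof of Proposition 2.2

Put $k=\lceil\beta d\rceil$, and suppose the proposition fails. By Lemma A.1, along a subsequence there are deterministic matrices $X$ with $\Delta(X)\le C$ and $s_k(X)\ge t^2\sqrt d$, where $t=t_d\to\infty$. We construct an admissible measure of mass at least $\beta$, which contradicts $\beta>\kappa$.

*Step 1: selection of modes.* Express $X$ in the standard basis of the first block and the basis $(e_j)_{j\in\mathcal I_1}$ of the second. Lemma C.1 selects $k$ rows that form a matrix with all but $o(d)$ singular values at least $t\sqrt d$. Let $\mathcal J$ index the selected rows of the second block. By interlacing, $X_{\mathcal J}$ has $|\mathcal J|-o(d)$ singular values at least $t\sqrt d$, and $Y=P_{\mathcal J}X$ has at least $k-o(d)$ of them.

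*Step 2: the balayage constraint.* Take $K=t$. Along a further subsequence,
$$\nu_K\to\nu,\qquad\pi_K\to\pi,\qquad\frac1d\sum_{j\in\mathcal J}\delta_{\lambda_j}\to\tilde\nu.$$
By construction, $\nu\le\mu$, $\pi\le\alpha m$, and $\nu\le\tilde\nu$ on $\{|z|>1\}$. By (A.2), $|\pi|\ge\beta$. In Lemma A.2, let $d\to\infty$ and then $l\to\infty$. This gives $\operatorname{Bal}(\nu)=\pi$. Thus $|\nu|\ge\beta$ and $\operatorname{Bal}(\nu)\le\alpha m$.

*Step 3: the Green constraint.* Fix $R>1$, and apply (A.3) to $\mathcal J_R=\{j\in\mathcal J:|\lambda_j|>R\}$. Since $|X'|_{S_2}\le Cd$, only $o(d)$ singular values of $X'$ exceed $t\sqrt d/2$. Also $|\xi_j|\le Cd$. Interlacing and Weyl's inequalities show that $V_{\mathcal J_R}$ has $|\mathcal J_R|-o(d)$ singular values at least $c/d$.

By Lemma C.1, deleting $o(d)$ indices from $\mathcal J_R$ leaves a set $\mathcal J'$ that is either empty or satisfies $s_{\min}(V_{\mathcal J'})\ge c/d^2$. In the latter case its nodes are distinct, and Lemma C.2(a) gives $\theta\le Cd^2$.

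Fix $|z|>1$. The discs of radius $1/d$ around the nodes have total area at most $\pi/d$, so there are points $z_d\to z$ outside them. Lemma C.2(b) yields
$$\frac1d\sum_{j\in\mathcal J'}g(z_d,\lambda_j)\le\frac nd\log|z_d|+O\Big(\frac{\log d}d\Big).$$
The function $g(z,w)\mathbf 1\{|w|>R\}$ is nonnegative and jointly lower semicontinuous. Hence
$$\int_{|w|>R}g(z,w)\,d\tilde\nu(w)\le\alpha\log|z|.$$
Letting $R\downarrow1$ gives $G_\nu(z)\le G_{\tilde\nu}(z)\le\alpha\log|z|$. So $\nu$ is admissible. ∎

### Proof of Proposition 2.3

Take an admissible $\nu$ with $|\nu|>\beta$. The constraints are convex and invariant under conjugation, so we may assume that $\nu$ is conjugation invariant. Choose $R>1$ and $\epsilon\in(0,1)$ such that
$$\gamma=(1-\epsilon)\,\nu|_{\{|z|\ge R^2\}}\qquad\text{satisfies}\qquad|\gamma|+\nu(\mathbb T)>\beta.$$

*Step 1: the unstable modes.* Since $\gamma\le\mu_1$, there are deterministic sets $\mathcal U\subset\{j\in\mathcal I_1:|\lambda_j|>R\}$, closed under conjugation, with $d^{-1}\sum_{j\in\mathcal U}\delta_{\lambda_j}\to\gamma$. To obtain them, partition the annulus into small cells with $\mu_1$-null boundaries, and join each cell to its mirror image. Keep the required proportion of eigenvalues in each cell, and refine the partition slowly. We leave out the eigenvalues discarded in Assumption 2, together with their conjugates.

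The kernel $g(z,w)-\log^+(\rho/|z-w|)$ is at most $g$ and extends continuously to $R\le|z|,|w|\le M$. Thus, uniformly in $j\in\mathcal U$,
$$\frac1d\sum_{k\in\mathcal U\setminus\{j\}}g(\lambda_j,\lambda_k)\le(1-\epsilon)\alpha\log|\lambda_j|+o(1)+\frac1d\sum_{k\in\mathcal U\setminus\{j\}}\log^+\frac\rho{|\lambda_j-\lambda_k|}.$$
This remains true if $\rho\to0$ slowly enough. By Assumption 2 and Markov's inequality, the last term is then uniformly $o(1)$ outside a set of $o(d)$ indices. Delete these indices and their conjugates. Since $g\ge0$, this only decreases the left side.

Lemma C.2 now applies with $\theta\le e^{-cd}$, so $s_{\min}(V_{\mathcal U})$ grows exponentially in $d$. The real or imaginary part of each $\xi_j$ is Gaussian with variance at least $c$. Hence $\min_j|\xi_j|\ge d^{-2}$ with probability $1-O(1/d)$. By (A.3), with probability tending to one,
$$s_{\min}(X_{\mathcal U})\ge e^{cd}. \tag{A.4}$$

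*Step 2: the balance in the limit.* Let $\mathcal M=\{j\in\mathcal I:|\lambda_j|\le1+\epsilon_d\}$, where $\epsilon_d\to0$ so slowly that $d^{-1}\sum_{j\in\mathcal M}\delta_{\lambda_j}\to\mu|_{\mathbb T}$. Take $\mathcal J=\mathcal U\cup(\mathcal M\cap\mathcal I_1)$. Then $P_{\mathcal J}$ is real and deterministic.

The matrix $Y-\sum_{j\in\mathcal U}e_je_j^*X$ has norm at most $n(1+\epsilon_d)^n|D|_{S_2}$, which is $e^{o(d)}$ with probability tending to one. Also $|H^{1/2}Y|_{S_\infty}\le\sqrt\tau$. Together with (A.4), these bounds give, for fixed $K$,
$$\max_{j\in\mathcal U}e_j^*He_j\longrightarrow0\quad\text{in probability}. \tag{A.5}$$

Define the measures of unresolved modes and of unused frequencies by
$$h_K=\frac1d\sum_{j\in\mathcal M}e_j^*He_j\,\delta_{\lambda_j/|\lambda_j|},\qquad w_K=\frac1d\sum_{\zeta^n=1}u_\zeta^*Wu_\zeta\,\delta_\zeta.$$
The family $(h_K,w_K)_{K\in\mathbb N}$ takes values in a compact metrizable space. It suffices to prove the proposition along any subsequence on which this family converges in law.

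Call the limit $(\bar h_K,\bar w_K)_K$. Almost surely both sequences increase with $K$, and $\bar h_K\le\mu|_{\mathbb T}$ and $\bar w_K\le\alpha m$. Denote their increasing limits by $\bar h$ and $\bar w$.

By (A.5), the pair $(\nu_K,\pi_K)$ converges in law to $(\gamma+\mu|_{\mathbb T}-\bar h_K,\ \alpha m-\bar w_K)$. Take expectations in Lemma A.2, and let $d$, $K$ and $l$ tend to infinity in this order. By Lemma A.1, almost surely
$$\bar w-\bar h=\alpha m-\operatorname{Bal}(\gamma)-\mu|_{\mathbb T}. \tag{A.6}$$

*Step 3: unresolved modes and unused frequencies do not overlap.* Fix integers $K,q\ge1$. Let $c_k=(1-|k|/q)_+$, and let $\phi_q(\zeta)=\sum_kc_k\zeta^k\ge0$ be the Fejér kernel. The real matrices
$$O_k=\sum_{j\in\mathcal M}(\lambda_j/|\lambda_j|)^ke_je_j^*,\qquad k\in\mathbb Z,$$
satisfy $|AO_k-O_{k+1}|_{S_2}=o(\sqrt d)$, by Lemma B.1 and the choice of $\mathcal M$. Consider the vector field
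$$v(X)=\sum_kc_kO_kFZ^k$$
on $\mathbb R^{d\times n}$. It is smooth and bounded, with bounded derivatives. The density of $X$ is proportional to $\exp(-|\Sigma^{-1/2}(X-AXJ)|_{S_2}^2/2)$. Gaussian integration by parts, that is, Stein's identity [15], gives
$$\mathbb E\operatorname{div}v=\mathbb E\langle\Sigma^{-1}D,\ v-AvJ\rangle. \tag{A.7}$$

The derivative of $F$ in the direction $\dot X$ is $\tau^{-1}HP_{\mathcal J}\dot XW-F\dot X^*F$. Since $P_{\mathcal J}O_k=O_k$,
$$\operatorname{div}v=\sum_kc_k\Big(\frac1\tau\operatorname{tr}(O_kH)\operatorname{tr}(WZ^k)-\langle O_kF,FZ^k\rangle\Big)=\frac dK\iint\phi_q(\lambda\bar\zeta)\,dh_K(\lambda)\,dw_K(\zeta)+O\Big(\frac qK\Big).$$

For the right side of (A.7), put $b_k=c_k-c_{k-1}$, so that $\sum_kb_k^2=2/q$. Then
$$v-AvJ=\sum_kb_kO_kFZ^k+\sum_kc_k(O_{k+1}-AO_k)FZ^{k+1}+Av(Z-J).$$
By (A.1), and because $Z-J$ has rank one, the last two terms have Frobenius norm $o(1)$, uniformly in $X$. They contribute $o(d)$ to (A.7). The first term contributes
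$$\mathbb E\Big\langle\sum_kb_kO_k^*\Sigma^{-1}DZ^{-k},\ F\Big\rangle.$$
The summands are orthogonal in $L_2$. Indeed, the columns of $D$ are independent, centered and identically distributed, and $\operatorname{tr}Z^j=0$ for $0<|j|<n$. By Cauchy–Schwarz and (A.1), this contribution is at most $Cd/\sqrt{qK}$, with $C$ independent of $q$ and $K$. Letting $d\to\infty$ in (A.7), we obtain
$$\mathbb E\int(\phi_q*\bar h_K)\,d\bar w_K\le C\sqrt{K/q}.$$

Denote by a prime the density of the absolutely continuous part of a measure on $\mathbb T$. The Fejér means of a finite measure converge almost everywhere to this density [19, Chapter III, §8]. Letting $q\to\infty$, Fatou's lemma gives $\bar h_K'\bar w_K'=0$ almost everywhere, almost surely. By monotone convergence in $K$,
$$\bar h'\,\bar w'=0. \tag{A.8}$$

*Step 4: conclusion.* Let $f=(\mu|_{\mathbb T})'$. Both densities in (A.8) are nonnegative, and $\bar w$ is absolutely continuous. Hence (A.6) forces
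$$\bar w=(\alpha-\operatorname{Bal}(\gamma)'-f)_+\,dm.$$
Consequently,
$$\beta':=\alpha-|\bar w|=\int\min\big(\alpha,\operatorname{Bal}(\gamma)'+f\big)\,dm\ \ge\ |\gamma|+\nu(\mathbb T)>\beta.$$
The inequality holds because $\operatorname{Bal}(\gamma)+\nu|_{\mathbb T}$ is at most $\alpha m$, and its density is at most $\operatorname{Bal}(\gamma)'+f$.

Since $\bar w_K\le\bar w$, the limit in law of $|\pi_K|$ is at least $\beta'$ for every $K$. On the other hand, $s_i(Y)\le s_i(X)$. So on the event $s_{\lceil\beta d\rceil}(X)\le L\sqrt d$, (A.2) gives $|\pi_K|\le\beta+L^2/K$. Choosing $K>L^2/(\beta'-\beta)$ shows that the probability of this event tends to zero, for every $L$. ∎

## Appendix B: The lossless part of a contraction

The following is an asymptotic matrix form of the decomposition of a contraction into unitary and completely non-unitary parts [16]. Put $\Pi_l=A_0^lA_0^{*l}$, and write $W\approx W'$ when $|W-W'|_{S_2}^2=o(d)$.

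**Lemma B.1.** *There are real orthogonal projectors $P_0$, real matrices $O$ with $OO^*=O^*O=P_0$, and numbers $\eta_l\downarrow0$ such that*
$$A_0P_0\approx O\approx P_0A_0,\qquad\limsup_{d\to\infty}d^{-1/2}|\Pi_l-P_0|_{S_2}\le\eta_l.$$
*In particular, $A_0^kP_0\approx O^k$ and $A_0^{*k}P_0\approx O^{*k}$ for fixed $k$, with the convention $O^0=P_0$.*

*Proof.* The matrices $\Pi_l$ decrease with $l$ and lie between $0$ and $I$. Let $t_l=\lim_dd^{-1}\operatorname{tr}\Pi_l$, which decreases to some $t$. Choose $L=L_d\to\infty$ so slowly that both $d^{-1}\operatorname{tr}\Pi_L$ and $d^{-1}\operatorname{tr}\Pi_{2L}$ tend to $t$.

The matrix $A_0^{*L}A_0^L$ has the same eigenvalues as $\Pi_L$. By Cauchy–Schwarz,
$$\operatorname{tr}\Pi_{2L}=\operatorname{tr}(\Pi_LA_0^{*L}A_0^L)\le\operatorname{tr}\Pi_L^2.$$
Hence $\operatorname{tr}(\Pi_L-\Pi_L^2)=o(d)$. The spectral projector $P_0$ of $\Pi_L$ on $[1/2,1]$ therefore satisfies $P_0\approx\Pi_L$. For $l\le L$ we have $|\Pi_l-\Pi_L|_{S_2}^2\le\operatorname{tr}(\Pi_l-\Pi_L)$. This gives the bound on $\Pi_l-P_0$, with $\eta_l=\sqrt{t_l-t}$.

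In the same way, $A_0P_0A_0^*\approx\Pi_{L+1}\approx\Pi_L\approx P_0$. Thus
$$|P_0A_0P_0|_{S_2}^2=\operatorname{tr}(P_0A_0P_0A_0^*)=\operatorname{tr}P_0+o(d).$$
Both $|A_0P_0|_{S_2}^2$ and $|P_0A_0|_{S_2}^2$ are at most $\operatorname{tr}P_0$. By Pythagoras, $A_0P_0\approx P_0A_0P_0\approx P_0A_0$.

Let $O$ be an orthogonal polar factor of $P_0A_0P_0$ on the range of $P_0$, extended by zero. If $s_i\le1$ are the singular values of this compression, then
$$|P_0A_0P_0-O|_{S_2}^2=\sum_i(1-s_i)^2\le\sum_i(1-s_i^2)=o(d).$$
The statements about powers follow by induction. ∎

*Proof of Proposition 2.1.* By Lemma B.1,
$$\limsup_d\frac1d\big|\operatorname{tr}(A_0^k\Pi_l)-\operatorname{tr}O^k\big|\le\eta_l.$$
The first normalized trace converges for every $l$, and $\eta_l\to0$. Hence $d^{-1}\operatorname{tr}O^k$ converges, and its limit is the stated double limit. These numbers are the moments of the eigenvalue counting measure of $O$ on the range of $P_0$, divided by $d$. That measure therefore converges to a positive measure $\mu_0$ on $\mathbb T$. ∎

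## Appendix C: Technical results

The first lemma uses the maximal volume principle of [3].

**Lemma C.1.** *Let $Y$ have at most $d$ rows, and let $s=s_k(Y)>0$. Some $k$ rows of $Y$ form a matrix $Y'$ with $s_{\min}(Y')\ge s/d$ such that, for every $t>1$, at most $d\log2/(2\log t)$ singular values of $Y'$ are below $s/t$.*

*Proof.* Let $Q$ consist of the $k$ leading left singular vectors, so that $YY^*\ge s^2QQ^*$. Choose the $k\times k$ submatrix $Q'$ of $Q$ with the largest $|\det Q'|$. The corresponding rows of $Y$ satisfy $Y'Y'^*\ge s^2Q'Q'^*$.

By Cramer's rule, the entries of $QQ'^{-1}$ have modulus at most one. Hence $|Q'^{-1}|_{S_\infty}\le d$, which gives the first claim. By Cauchy–Binet, $|\det Q'|^2\ge2^{-d}$. All singular values of $Q'$ are at most one, which gives the second. ∎

**Lemma C.2.** *Let $(\lambda_j)$ be at most $d$ distinct points with $1<R\le|\lambda_j|\le M$, and let $V=(\lambda_j^i)_{j,\,0\le i<n}$. Put*
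$$\theta_j=|\lambda_j|^{-n}\exp\sum_{k\ne j}g(\lambda_j,\lambda_k),\qquad\theta=\max_j\theta_j.$$
*With constants depending only on $R$ and $M$:*

*(a) $\ c\,d^{-1}\theta^{-2}-Cd\le s_{\min}(V)^2\le C\theta^{-2}$.*

*(b) For $|z|>1$, $\ |z|^{-n}\exp\sum_jg(z,\lambda_j)\le1+C\theta\sum_j\big(1+|z-\lambda_j|^{-1}\big)$.*

*Proof.* Let $\Lambda=\operatorname{diag}(\lambda_j)$ and $\Gamma_{jk}=(\lambda_j\bar\lambda_k-1)^{-1}$. Then $\Gamma$ is positive definite, $\operatorname{tr}\Gamma\le Cd$, and
$$VV^*=\Lambda^n\Gamma\Lambda^{*n}-\Gamma.$$
Cauchy's determinant formula reads
$$\det\Gamma=\prod_j(|\lambda_j|^2-1)^{-1}\prod_{j<k}e^{-2g(\lambda_j,\lambda_k)}.$$
Taking ratios of principal minors, the $j$th diagonal entry of $(\Lambda^n\Gamma\Lambda^{*n})^{-1}$ is $(|\lambda_j|^2-1)\theta_j^2$. The norm of this inverse lies between its largest diagonal entry and its trace. This proves (a).

For (b), consider
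$$\Phi(z)=z^{-n}\prod_j\frac{z\bar\lambda_j-1}{z-\lambda_j}.$$
It has modulus one on $\mathbb T$. Its residue $a_j$ at $\lambda_j$ has modulus $(|\lambda_j|^2-1)\theta_j$. The function $\Phi(z)-\sum_ja_j/(z-\lambda_j)$ is holomorphic on $\{|z|\ge1\}$ and at infinity. By the maximum principle, its modulus there is at most $1+\sum_j|a_j|/(R-1)$. The left side of (b) is $|\Phi(z)|$, so (b) follows. ∎

**Lemma C.3.** *Let $|A|_{S_\infty}$ and $|B^{-1}|_{S_\infty}$ be bounded, and let $k\le\min(d,(1-\epsilon)n)$ for a fixed $\epsilon>0$. Then, for every $p>0$,*
$$\limsup_{n\to\infty}\mathbb E\big(\sqrt n/s_k(X_n)\big)^p<\infty.$$

*Proof.* Let $X'$ consist of the first $k$ rows of $X_n$, and put $\Gamma=X'X'^*$. For a fixed unit vector $u\in\mathbb R^k$, the number $(u^*\Gamma^{-1}u)^{-1}$ is the squared distance from $u^*X'$ to $\{v^*X':v\perp u\}$.

The precision matrix of the Gaussian array $X_n$ has quadratic form $|B^{-1}(X-AXJ)|_{S_2}^2\le C|X|_{S_2}^2$. Hence, conditionally on the components of $X_n$ orthogonal to $u$, the row $u^*X'$ is Gaussian with covariance at least $cI_n$. Its projection onto the orthogonal complement of the above span has dimension $r=n-k+1\ge\epsilon n$ and density at most $C^r$. Bounding the volume of a ball in $\mathbb R^r$ gives, for small $t$,
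$$\mathbb P\big((u^*\Gamma^{-1}u)^{-1}\le t^2n\big)\le(Ct)^{\epsilon n}.$$
There is a $1/4$-net of the unit sphere with at most $9^k$ points, and $|\Gamma^{-1}|_{S_\infty}$ is at most twice the maximum of $u^*\Gamma^{-1}u$ over this net [17]. Since $s_k(X_n)\ge s_k(X')$, a union bound gives
$$\mathbb P\big(s_k(X_n)\le t\sqrt n\big)\le(C't)^{\epsilon n}.$$
Integrating this tail proves the lemma. ∎

**Lemma C.4.** *If $|A|_{S_\infty}$ is bounded and the eigenvalue distribution of $A$ converges to a measure without real atoms, then Assumption 3 holds.*

*Proof.* Put $k=\lceil\epsilon d\rceil$ and $j=\lceil\epsilon d/4\rceil$. In the definition of $r_k(A)$, we may restrict to $|t|\le|A|_{S_\infty}$. By compactness, there is $\rho>0$ such that, for large $d$, at most $j$ eigenvalues lie within distance $\rho$ of any such $t$. Weyl's inequality between products of eigenvalues and of singular values gives
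$$\rho^{d-j}\le\prod_{i\le d-j}s_i(A-tI)\le C^{d-2j}\,s_{d-2j+1}(A-tI)^j.$$
Hence $s_{d-2j+1}(A-tI)\ge c>0$, uniformly in $t$. For $P$ of rank $k$, $|(A-tI)P|_{S_2}^2$ is at least the sum of the $k$ smallest squared singular values of $A-tI$. Therefore $r_k(A)\ge(k-2j)c^2$. ∎
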